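\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Pp}{\mathbf{P}^{\bot}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Pm}{\mathrm{P}_{\min}}

\begin{document}
\title{\LARGE A Direct Proof of the Recovery Guarantee\\ for Blind Orthogonal Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressive spectrum sensing often has to run without knowing the sparsity or the noise variance. Lu, Xu, Wang and Tian gave a blind stopping rule for orthogonal least squares (OLS), with a recovery guarantee for signal-to-noise ratios above two thresholds. Their proof rests on a coherence-based theory of atom selection. We give a direct proof that needs none of this theory, because the inequality that prevents early stopping also forces correct selection. The proof combines one short linear-algebra lemma with a union bound. It keeps the original stopping rule and success probability, and shows that the first threshold is unnecessary. We work with a normalized Gaussian matrix, the model behind the original probability bound. An example shows that the guarantee is false for arbitrary fixed matrices.
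\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{reedy} algorithms recover a sparse spectrum one atom at a time, and they must decide when to stop. The usual rules need the sparsity or the noise level, which a cognitive radio seldom knows. A blind alternative is to stop once no atom is well correlated with the normalized residual. Chen \emph{et al.} \cite{chen} studied this rule for orthogonal matching pursuit (OMP). Lu \emph{et al.} \cite[Theorem 1]{src} gave a guarantee for orthogonal least squares (OLS) under a signal-to-noise ratio (SNR) condition $\mathrm{SNR}_{\min}>\max\{\varphi_1,\varphi_2\}$.

Their proof treats selection and stopping separately. Selection, which produces $\varphi_1$, needs a bound on the norms of the projected atoms (the mapping factor) and \cite[Theorem 5]{lu}. The latter rests on an exact recovery condition for OLS and on its estimation through the coherence \cite[Theorems 1 and 2, Lemmas 1, 2 and 5]{lu}. Stopping produces $\varphi_2$ and uses both extreme singular values. Two further lemmas are taken from \cite{chen}. The later block version \cite{block} follows the same route, and we know of no other proof.

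For random matrices there is an older and more direct method. Tropp and Gilbert \cite{tg} compare OMP with a run restricted to the true support, which is independent of the wrong atoms. Fletcher and Rangan \cite{fr} add noise, split it along the span of the true atoms, and let one threshold govern both selection and stopping. Their result is asymptotic. Joseph \cite{joseph} analyzes the same statistic for OMP with random designs, and OLS with random matrices is studied in \cite{muk,hv}.

This paper applies the method of \cite{tg,fr} to the theorem of \cite{src}. The comparison run and the noise splitting are theirs. Our contribution is a finite-sample version for OLS that gives exactly the constants of \cite{src} and removes $\varphi_1$. It uses no exact recovery condition, mapping factor estimate, largest singular value or lower bound on the noise norm. The only results quoted are two standard Gaussian tail bounds, both also used in \cite{src}.

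Section II fixes the model, Section III states the results, Section IV examines the hypotheses, and Section V concludes. The proofs are in the appendices.

\section{Preliminaries}
\subsection{Notations}
We write $\D_j$ for a column of $\D$ and $\D_I$ for the submatrix indexed by $I$. The orthogonal projector onto $\mathrm{span}(\D_I)^\bot$ is $\Pp_I$, and $\|\cdot\|$ is the Euclidean norm. For $t>0$ and $m\ge1$, put
\[
h(t)=\frac{e^{-t^2/2}}{\sqrt{2\pi}\,t},\qquad
\beta(m)=\sqrt{m+2\sqrt{m\log m}}.
\]
The function $h$ decreases from $\infty$ to $0$.

\subsection{System Model}
We observe $\mathbf y=\D\mathbf x+\boldsymbol\epsilon$. The spectrum $\mathbf x\in\mathbb R^N$ has support $S$ of size $K\ge1$, and $\boldsymbol\epsilon\sim\mathcal N(\mathbf0,\sigma^2\mathbf I_M)$ with $M<N$. The matrix $\D$ is independent of $\boldsymbol\epsilon$ and is Gaussian with normalized columns. Its columns are thus independent and uniform on the unit sphere. Let
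\[
\mu=\max_{i\ne j}|\D_i^T\D_j|,\qquad
\mathrm{SNR}_{\min}=\min_{i\in S}\frac{x_i^2}{M\sigma^2}.
\]

OLS starts from $S^0=\emptyset$. Given the residual $\rr^l=\Pp_{S^l}\mathbf y$, it adds the index $j\notin S^l$ that makes the next residual smallest. Equivalently, it maximizes the score
\[
\xi_j^l=\frac{|\D_j^T\rr^l|}{\|\Pp_{S^l}\D_j\|\,\|\rr^l\|}.
\]
Ties go to the smallest index. The blind rule stops as soon as
\begin{equation}\label{rule}
\|\D^T\rr^l\|_\infty<\cQ\|\rr^l\|.
\end{equation}

In \cite{src}, $\cQ$ is computed from the sparsity bound $\cC(\mu)$ of \cite[Theorem 2]{lu}. That bound is the real root $k$, given there by Cardano's formula, of the cubic
\begin{multline}\label{cubic}
(2-(3k-1)\mu)(1-(k-1)\mu)^2\\
=k\mu^2(2-k\mu)(1+(k-1)\mu).
\end{multline}
For $K\ge2$ our proof does not use this formula.

\section{Recovery Guarantee for Blind OLS}
\subsection{Two Lemmas}
Let $\zeta$ be the smallest singular value of $\D_S$. As in \cite{fr}, write
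\[
\mathbf y=\D_S\mathbf z+\w,\qquad
\mathbf z=\D_S^\dagger\mathbf y,\qquad \w=\Pp_S\boldsymbol\epsilon,
\]
and put $z_{\min}=\min_{i\in S}|z_i|$. The first lemma is deterministic and adapts estimates from \cite{tg,fr,cw}. It says that some true atom stays correlated with the residual until all of $S$ has been selected.

\begin{lemma}\label{det}
Let $p,d>0$ satisfy $Kp^2+d\le\zeta^2$ and $p\|\w\|<d\,z_{\min}$. Then, for every proper subset $I$ of $S$, the residual $\rr=\Pp_I\mathbf y$ satisfies $\|\D_S^T\rr\|_\infty>p\|\rr\|$.
\end{lemma}
\begin{IEEEproof}
Given in Appendix \ref{appdet}.
\end{IEEEproof}

We quote two published bounds. If $\mathbf B$ is $M\times K$, $K\le M$, with independent $\mathcal N(0,1/M)$ entries, then for $r>0$ its smallest singular value satisfies \cite[Theorem II.13]{ds}
\begin{equation}\label{ds}
\mathrm P\{\zeta_{\min}(\mathbf B)<1-\sqrt{K/M}-r\}\le e^{-Mr^2/2}.
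\end{equation}
If $\mathbf g\sim\mathcal N(\mathbf0,\mathbf I_n)$, then \cite[Lemma 5.1]{cxz}
\begin{equation}\label{chi}
\mathrm P\{\|\mathbf g\|>\beta(n)\}\le1/n.
\end{equation}
The second lemma records two familiar tail estimates and transfers \eqref{ds} to normalized columns.

\begin{lemma}\label{tails}
Let $q,t,r>0$ and $c\ge0$.
\begin{enumerate}
\item[(a)] If $\mathbf v$ is uniform on the unit sphere of $\mathbb R^{k+1}$, $k\ge2$, then $\mathrm P\{|v_1|\ge q\}\le2h(q\sqrt k)$.
\item[(b)] If $g\sim\mathcal N(0,1)$, then $\mathrm P\{g>t-c/t\}\le e^ch(t)$.
\item[(c)] $\mathrm P\{\zeta<1-\sqrt{K/M}-r\}\le2e^{-Mr^2/2}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Given in Appendix \ref{apptails}.
\end{IEEEproof}

\subsection{Main Theorem}
Fix $\rho>0$ and $0<\Pm<1$. With $\cC=\cC(\mu)$, the parameters of \cite{src} are
\begin{align*}
\theta&=\sqrt{4(M-\cC)-2}-\beta(M-\cC),\\
\mathcal P(\omega)&=1-\cC Nh(\omega\mu\theta)-2e^{-M\rho^2/2}-\frac1{M-\cC}-\frac1M,
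\end{align*}
and $\cQ=\omega\mu$, where $\omega=\mathcal P^{-1}(\Pm)>0$. We say that $\cQ$ is defined if $M-\cC\ge1$ (so that $\theta>0$) and this $\omega$ exists. Note that $\cQ$ depends on $\D$ only through $\cC$. We abbreviate
\[
\delta=\sqrt{K/M}+\rho,\qquad d=1-\delta-(1+\delta)\cQ\sqrt K.
\]

\begin{theorem}\label{main}
With probability greater than $\Pm$, the following holds. If $K<\cC$, $\cQ$ is defined, $d>0$ and
\begin{equation}\label{snr}
\mathrm{SNR}_{\min}>\varphi_2=\frac{\cQ^2(\theta+\beta(M))^2}{Md^2},
\end{equation}
then OLS with the rule \eqref{rule} stops after exactly $K$ iterations and returns the support $S$.

The same is true if $\cC(\mu)$ is replaced by any number $\cC\ge2$, fixed or computed from the data.
\end{theorem}
\begin{IEEEproof}
Given in Appendix \ref{appmain}. The boundary case $K=1$, $\cC(\mu)<2$ is completed in Appendix \ref{appone}.
\end{IEEEproof}

\begin{remark}
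Since $\max\{\varphi_1,\varphi_2\}\ge\varphi_2$, this contains \cite[Theorem 1]{src}, read with the two conventions explained in Section IV. The hypotheses appear inside the probability because $\mu$ is random. For a fixed $\cC$ they are deterministic, and the conclusion is simply $\mathrm P\{\text{recovery}\}>\Pm$.
\end{remark}

\begin{remark}
The idea of the proof is as follows. In the run restricted to $S$, Lemma \ref{det} keeps the best true score above $\cQ$. The score of a wrong atom is distributed as the absolute value of a coordinate of a random unit vector, so it is unlikely to reach $\cQ$. The mapping factor only helps the true atoms, and for the wrong atoms it is exactly the normalization to a unit vector. A plain union bound would put about $2(K+1)N$ in front of $h$. To obtain $\cC N$, we compare the scores at a level $p$ slightly above $\cQ$.
\end{remark}

\section{Examples on the Hypotheses}
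Two assumptions used in the proof in \cite{src} are not written in its theorem. Neither can simply be omitted.

\subsection{The Matrix Is Random}
The term $2e^{-M\rho^2/2}$ arises in \cite{src} by applying a Gaussian singular value bound to submatrices of $\D$. For an arbitrary fixed matrix the statement fails, even with $\varphi_1$ included. The reason is the known obstruction at $\mu=1/(2K-1)$ \cite{cwx}.

Let $\D$ be block diagonal with $J$ blocks, each consisting of the ten unit vertices of a centered regular simplex in $\mathbb R^9$. Then $\mu=1/9$. For $0\le k\le5$, the left side of \eqref{cubic} is at least $900/9^4$ and the right side is at most $845/9^4$. The coefficients of the cubic alternate in sign, so it has no negative root. Hence $\cC>5$.

Take $K=5$, $\rho=0.3$ and $\Pm=0.9$. For large $J$ we have $d>0$, and $\varphi_1,\varphi_2$ are finite. The spectra $a\mathbf1_{\{1,\dots,5\}}$ and $-a\mathbf1_{\{6,\dots,10\}}$ therefore satisfy all the hypotheses when $a$ is large. They give the same measurements, because the columns of a block sum to zero. So one of them is recovered with probability at most $1/2$.

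\subsection{The Denominator Is Positive}
The threshold $\varphi_2$ is obtained in \cite{src} by dividing an inequality by $d$ and squaring, which presumes $d>0$. If $\Pm$ is close enough to the supremum of $\mathcal P$, then $\cQ>1$ and $d<0$. Although $\varphi_2$ is finite, the rule \eqref{rule} then stops before the first iteration at every SNR.

\section{Conclusion}
The guarantee for blind OLS follows from one lower bound on the correlation between the residual and the true atoms. That bound settles selection and early stopping together. The coherence-based selection theory and its threshold $\varphi_1$ can therefore be dropped, with no change to the stopping rule or the success probability.

\appendices
\section{Proof of Lemma \ref{det}}\label{appdet}
Write $\rr=\D_S\mathbf a+\w$, where $\mathbf a$ agrees with $\mathbf z$ on $S\setminus I$. Put $\mathbf G=\D_S^T\D_S$, $\mathbf g=\D_S^T\rr=\mathbf G\mathbf a$, $\gamma=\|\mathbf g\|_\infty$ and $k=|S\setminus I|$. Since $\mathbf g$ vanishes on $I$,
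\[
\sqrt k\,\gamma\ge\|\mathbf g\|\ge\zeta^2\|\mathbf a\|\ge\zeta^2\sqrt k\,z_{\min}.
\]
Thus $p\|\w\|<d\gamma/\zeta^2$. Also $\|\D_S\mathbf a\|^2=\mathbf g^T\mathbf G^{-1}\mathbf g\le K\gamma^2/\zeta^2$. By orthogonality and $d\le\zeta^2$,
\[
p^2\|\rr\|^2<\gamma^2\Big(\frac{Kp^2}{\zeta^2}+\frac{d^2}{\zeta^4}\Big)
\le\gamma^2\,\frac{Kp^2+d}{\zeta^2}\le\gamma^2.
\]
\hfill$\blacksquare$

\section{Proof of Lemma \ref{tails}}\label{apptails}
(a) We may assume $q<1$. The density of $v_1$ is $c_k(1-s^2)^{k/2-1}$, where $c_k=\Gamma(\frac{k+1}2)/(\sqrt\pi\,\Gamma(\frac k2))\le\sqrt{k/(2\pi)}$ by log-convexity of $\Gamma$. Inserting the factor $s/q\ge1$ in the tail integral bounds the probability by $2c_k(1-q^2)^{k/2}/(kq)\le2h(q\sqrt k)$.

(b) Integrate $e^{-s^2/2}\le e^{t^2/2-ts}$ over $s>t-c/t$.

(c) Realize $\D_S$ by normalizing the columns of $\mathbf B$. The variables $V_i=\log\|\mathbf B_i\|^2$ are independent of each other and of $\D_S$. Their density is proportional to $\exp(M(v-e^v)/2)$, which for $v>0$ is larger at $-v$ than at $v$.

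Condition on $\D_S$ and choose a unit vector $\mathbf a$ with $\|\D_S\mathbf a\|=\zeta$. Given all the $|V_i|$, the signs of the $V_i$ are independent, and each is negative with probability at least $1/2$. Comparison with fair signs gives $\mathrm P\{\sum a_i^2V_i\le0\}\ge1/2$. (This is an elementary substitute for the median inequality of \cite{kw}.) On this event, $b_i=a_ie^{-V_i/2}$ satisfies $\|\mathbf b\|^2\ge1-\sum a_i^2V_i\ge1$ and $\|\mathbf B\mathbf b\|=\zeta$. Hence $\mathrm P\{\zeta_{\min}(\mathbf B)\le\zeta\mid\D_S\}\ge1/2$, and \eqref{ds} gives the claim. \hfill$\blacksquare$

\section{Proof of Theorem \ref{main}}\label{appmain}
Scale so that $\sigma=1$. Call a value of $\cC$ \emph{admissible} if it satisfies the hypotheses. We construct one event, of probability at least $\Pm+1/M$, on which OLS succeeds for every admissible $\cC\ge2$. We may assume that such a value exists.

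Put $n=M-K$, $\nu=M^{-1/2}$, $\kappa=\max\{K,2\}$ and
\[
\alpha=1-\Pm-2e^{-M\rho^2/2}-1/n-1/M.
\]
The equation for $\cQ$ gives $\alpha>\kappa Nh(\cQ\theta)$. Define the nonrandom numbers $t,q,f,c$ by
\begin{gather*}
\kappa Nh(t)=\alpha,\qquad q=t\beta(n)/n,\\
f=e^{-c}=\min\{\kappa\nu,1/2\}.
\end{gather*}
In particular, $t<\cQ\theta$. Let $p=\sqrt{\cQ^2+2c/n}$. We use the following scalar inequalities, which are checked in part 3):
\begin{gather}
t>1,\qquad c\le t^2,\qquad q<\cQ,\label{s1}\\
Kp^2+d\le(1-\min\{\delta,\cQ\sqrt K\})^2,\label{s2}\\
(2N+2KNf+32)\,h(q\sqrt n)+Kh(t)/f\le\alpha.\label{s3}
\end{gather}

\emph{1) The event.} Run OLS for $K$ steps with its choices restricted to $S$, and let $S^l,\rr^l,\xi_j^l$ refer to this run. The sets $S^l$ and residuals $\rr^l$ are independent of the columns outside $S$. We require:
\begin{enumerate}
\item[(i)] $\zeta\ge1-\min\{\delta,q\sqrt K\}$;
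\item[(ii)] $\|\w\|\le\beta(n)$;
\item[(iii)] $|z_i|\ge|x_i|-(t-c/t)/\zeta$ for all $i\in S$;
\item[(iv)] $|\D_j^T\w|<q\|\w\|$ for all $j\notin S$;
\item[(v)] $\xi_j^l<\sqrt{q^2+2c/n}$ for all $j\notin S$ and $l<K$.
\end{enumerate}

If $K=1$, then $\zeta=1$ and (i) holds. If $K\ge2$, apply Lemma \ref{tails}(c) with $r=\rho$ and with $r=\sqrt K(q-\nu)$. Since $q\sqrt n\ge t>1$, (i) fails with probability at most
\[
2e^{-M\rho^2/2}+2e^{-(q\sqrt n-1)^2}\le2e^{-M\rho^2/2}+32h(q\sqrt n).
\]
Here we used that $e^{-(s-1)^2}/h(s)$ is largest at $s=1+\sqrt2$, where it is below $16$.

Given $\D$, the vector $\w$ is standard Gaussian in dimension $n$, and $z_i-x_i$ is centered Gaussian with variance at most $\zeta^{-2}$. So (ii) fails with probability at most $1/n$, by \eqref{chi}. Only a deviation opposite in sign to $x_i$ can violate (iii), so (iii) fails with probability at most $Kh(t)/f$, by Lemma \ref{tails}(b).

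Now condition on $\D_S$ and $\boldsymbol\epsilon$. For $j\notin S$ and $l<K$, the direction of $\Pp_{S^l}\D_j$ is uniform in a space of dimension $M-l\ge n+1$ that contains $\rr^l$. By Lemma \ref{tails}(a), (v) fails with probability at most
\[
2KNh\big(\sqrt{nq^2+2c}\big)\le2KNf\,h(q\sqrt n).
\]
Likewise, (iv) fails with probability at most $2Nh(q\sqrt n)$. By \eqref{s3}, the five bounds add up to at most
\[
2e^{-M\rho^2/2}+1/n+\alpha=1-\Pm-1/M.
\]

\emph{2) Success on the event.} By (i), \eqref{s1} and \eqref{s2}, we have $Kp^2+d\le\zeta^2$ and $d<\zeta$. Condition \eqref{snr} gives $d|x_i|>t+\cQ\beta(n)$ for $i\in S$. Moreover, $p\le\cQ+c/(n\cQ)\le\cQ+c/(t\beta(n))$. Hence (iii) and (ii) give
\[
d\,z_{\min}>\cQ\beta(n)+c/t\ge p\,\beta(n)\ge p\|\w\|.
\]
Lemma \ref{det} now yields, for every $l<K$,
\[
\max_{i\in S\setminus S^l}\xi_i^l\ \ge\ \frac{\|\D_S^T\rr^l\|_\infty}{\|\rr^l\|}\ >\ p.
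\]
Since $p\ge\cQ$, the rule \eqref{rule} does not stop at $\rr^l$. By (v), every wrong atom has score below $p$. By induction, unrestricted OLS follows the restricted run for $K$ steps. Then $S^K=S$ and $\rr^K=\w$, and it stops by (iv), because $\D_S^T\w=\mathbf0$ and $q<\cQ$.

\emph{3) The scalar inequalities.} Put $m=M-\cC<n$ and $u=\cQ\sqrt K$. We have
\begin{equation}\label{theta}
\theta<2\sqrt m-\beta(m)\le m/\beta(m)\le\sqrt m,
\end{equation}
so $u>t\sqrt{K/n}$. Also $\alpha>0$ forces $\rho>\nu$, so $\delta>2\nu$. The condition $d>0$ reads $(1+\delta)(1+u)<2$. Therefore $\delta+u<1$ and
\begin{equation}\label{size}
(1+2\nu)(1+t\nu)<2,\qquad h(t)<\frac1{\kappa N}\le\frac1{\kappa(M+1)}.
\end{equation}
Note that $h(1.5)>1/12$ and $h(2)>1/38$. Using the two parts of \eqref{size} alternately gives $M\ge5$, $t>1.5$, $M\ge18$, $t>2$ and $M\ge24$. Then $3\sqrt{K/M}<\delta+u<1$, so $n>8M/9$ and $n\ge22$.

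\emph{Proof of \eqref{s1}.} Since $f\ge2\nu$,
\begin{equation}\label{cbound}
e^{2c}\le M/4<1/(8h(t))<te^{t^2/2}\le e^{3t^2/4}.
\end{equation}
Thus $c\le t^2$. Next, $\cQ<1$ gives $m>\theta^2>t^2>2$. The function $m/\beta(m)$ increases for $m\ge2$, so \eqref{theta} gives $\theta<n/\beta(n)$. Hence $\cQ>t/\theta>q$.

\emph{Proof of \eqref{s2}.} Let $\eta=\min\{\delta,u\}$. Since $d\le1-\eta-(1+\eta)u$,
\[
(1-\eta)^2-u^2-d\ge(u-\eta)(1-u-\eta)+u\eta=:\Sigma.
\]
We need $\Sigma\ge2cK/n$. If $u\le1/2$, then by \eqref{cbound},
\[
\Sigma\ge(u-\eta)^2+u\eta\ge\tfrac34u^2\ge\tfrac34t^2K/n\ge2cK/n.
\]
If $u>1/2$, we use $\eta\ge\max\{2\nu,\sqrt{K/M}\}$, $u\ge2\sqrt{K/M}$, $c\le1/(ef)$ and $n\ge2M/e$ to get
\[
\Sigma\ge u\eta\ge\max\{\nu,2K/M\}\ge K/(Mf)\ge2cK/n.
\]

\emph{Proof of \eqref{s3}.} With $L=\sqrt{(\log n)/n}$ we have $nq^2=t^2(1+2L)$, so
\begin{equation}\label{ratio}
h(q\sqrt n)/h(t)=e^{-t^2L}/\sqrt{1+2L}.
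\end{equation}
Here $t^2L>4\nu\sqrt{\log22}>7\nu$. Expanding $(1-2/\kappa)(1-2f)\ge0$ gives $2/\kappa+2f\le1+4\nu$. The left side of \eqref{s3}, divided by $\alpha=\kappa Nh(t)$, is therefore at most
\[
e^{-7\nu}(1+4\nu+16\nu^2)+\nu/2\le e^{-\nu}+\nu/2\le1.
\]
\hfill$\blacksquare$

\section{The Case $K=1$, $\cC(\mu)<2$}\label{appone}
For $1\le k\le2$ and $\mu\le0.28$, the left side of \eqref{cubic} exceeds $0.31$ and the right side is below $0.30$. So $1<\cC(\mu)<2$ forces $\mu>0.28$. By Lemma \ref{tails}(a), this has probability less than $N^2h(0.28\sqrt n)$, where $n=M-1$. If that number is at most $1/M$, the spare $1/M$ in Appendix \ref{appmain} covers it. We may thus assume $h(0.28\sqrt n)>N^{-3}$.

Repeat parts 1) and 2) with $\kappa=1$, now for all admissible $\cC>1$. Only the scalar inequalities need checking. Because $\zeta=1$, the right side of \eqref{s2} may be replaced by $1$, and the term $32$ in \eqref{s3} is absent.

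From \eqref{size} we get in turn $M\ge5$, $t>1$ and $M\ge13$, so $f=\nu$. For $n\ge12$ we have $2\pi n\log n\le(n+2)^2\le N^2$, so $h(t)<1/N$ gives $t^2>\log n>\max\{2,c\}$. Now \eqref{s1} follows as before. The modified \eqref{s2} follows from
\[
1-\cQ^2-d\ge\delta>2\nu\ge(\log M)/n=2c/n.
\]

By \eqref{ratio} and $(1+\nu)^2\le1+2L$, the modified \eqref{s3} holds if $2e^{-t^2L}+\nu\le1$. As $\nu<0.28$, it suffices that
\[
t^2L\ge0.7+1.2/\sqrt n.
\]
For $12\le n\le300$, this follows from $(\log n)^{3/2}\ge0.7\sqrt n+1.2$. That inequality holds at both endpoints, and its left side is concave in $\sqrt n$. For $n>300$, \eqref{size} gives $t>2.5$, so
\[
h(2t)=\pi t^2e^{-t^2/2}h(t)^3<N^{-3}<h(0.28\sqrt n).
\]
Hence $t>0.14\sqrt n$ and $t^2L>0.0196\sqrt{n\log n}>0.8$, which is enough. \hfill$\blacksquare$

\end{document}
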